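# On the location of the singular values of empirical autocovariance matrices with many lags and non Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Résumé –** Nous considérons la matrice d'autocovariance empirique entre $L$ valeurs futures et $L$ valeurs passées d'un bruit blanc $y_n=R^{1/2}x_n$ de dimension $M$, calculée sur $N$ échantillons. Les composantes des $x_n$ sont des copies indépendantes d'une variable centrée réduite $\xi$, les matrices $R$ et $R^{-1}$ sont bornées, $M$ tend vers l'infini sous une condition de doublement, et $ML$ est de l'ordre de $N$. Nous montrons que l'équivalent déterministe connu dans le cas gaussien à $L$ fixé reste valable. Nous donnons des conditions nécessaires et suffisantes pour que les carrés de toutes les valeurs singulières se rapprochent de son support.

**Abstract –** We consider the empirical autocovariance matrix between $L$ future and $L$ past values of an $M$-dimensional white noise $y_n=R^{1/2}x_n$, computed from $N$ samples. The components of the $x_n$ are independent copies of a centred unit variance variable $\xi$, the matrices $R$ and $R^{-1}$ are bounded, $M\to\infty$ under a doubling condition, and $ML$ is of order $N$. We prove that the deterministic equivalent known for Gaussian noise and fixed $L$ remains valid. All the squared singular values approach its support in probability if and only if $M/\log N\to\infty$ and $MN\,\mathbb P(|\xi|^2>N)\to0$. We also obtain the almost sure criterion, which reads $\mathbb E|\xi|^{2+2r}<\infty$ when $M\asymp N^r$, $0<r\le1$. Under these conditions, the number of singular values on each side of a gap of non vanishing length is exactly the predicted one.

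## 1 Introduction

Subspace identification methods estimate the order of a state space model by counting the large singular values of the empirical autocovariance matrix between $L$ future and $L$ past values of an $M$-dimensional observation [16]. When $ML$ is comparable with the sample size $N$, the noise alone produces singular values of order one, so the count is meaningful only if one knows where they lie. Tieplova, Loubaton and Pastur [15] answered this question for complex Gaussian white noise and fixed $L$; the proofs are in [13]. The empirical distribution of the squared singular values is close to a deterministic measure $\nu_N$, and none of them stays away from its support. Both restrictions matter, since $L$ has to exceed the unknown order and actual noise may have heavy tails.

In this paper we let $L$ grow, assume only a finite variance, and determine exactly when this localization holds. For a well conditioned linear mixture of i.i.d. variables and a regularly growing $M$, there are two obstructions and no others. The first is the presence of samples of size $\sqrt N$. The $ML\times N$ data matrices contain only about $MN$ distinct variables, so the required moment decreases from 4 towards 2 as $L$ grows. The second obstruction occurs for every distribution: if $M=O(\log N)$, some exceptional frequencies produce singular values beyond the support.

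We finally describe earlier work. For $L=1$ and $R=I$, the limit distribution and the limit of the largest singular value were obtained in [11] and [17] under fourth moment assumptions. Heavy tails at fixed lags are studied in [9], and the necessity of four moments for sample covariance matrices is due to [3]. For a single Gaussian block-Hankel matrix, localization was proved in [12] when $L=O(N^\alpha)$, $\alpha<2/3$. After linearization, the general inequalities of [4] and [7] are effective for light-tailed noise when $M\gg\log^3N$. The recent bound of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [5] reaches the scale $M\gg\log N$ for the norm of a centred Gaussian matrix. To our knowledge, the moment thresholds for growing $L$ and the necessity of the logarithmic condition for the autocovariance matrix are new.

Several tools are borrowed. The use of creation operators on functions of low degree, and the estimate (10) below, are adapted from the Gaussian argument of [5]. The factorization (12) is in the spirit of Lehner [10], and linearization goes back to [8]. Exact separation was discovered for sample covariance matrices in [2], and we use the homotopy of [1]. The role of exceptional frequencies is known for random Toeplitz matrices [14].

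## 2 Assumptions and notations.

Let $\xi$ be a real or complex random variable with $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=1$, and let $(x_{i,n})_{i,n\ge1}$ be independent copies of $\xi$. The integers $M,L$ and the $M\times M$ Hermitian matrix $R$ depend on $N$. We put $x_n=(x_{1,n},\dots,x_{M,n})^T$, $y_n=R^{1/2}x_n$ and $c_N=ML/N$. For some constant $K\ge2$, we assume the following.

**(A1)** $M\to\infty$, $K^{-1}\le c_N\le K$ and $K^{-1}I\le R\le KI$.

**(A2)** $K^{-1}m(N)\le M\le Km(N)$, where $m:[0,\infty)\to[1,\infty)$ is nondecreasing and $m(2t)\le Km(t)$.

The normalized past and future matrices are the $ML\times N$ block-Hankel matrices
$$\Sigma_p=N^{-1/2}(y_{n+l})_{0\le l<L,\,1\le n\le N},\qquad \Sigma_f=N^{-1/2}(y_{n+L+l})_{0\le l<L,\,1\le n\le N}.$$
We denote by $\hat\lambda_1\ge\dots\ge\hat\lambda_{ML}$ the squared singular values of $\Sigma_f\Sigma_p^*$, and by $\hat\nu_N$ their empirical distribution. We write $\operatorname{tr}=M^{-1}\operatorname{Tr}$ for $M\times M$ matrices, and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $C,\kappa$ may change from line to line. Unless otherwise stated, they depend only on $K$ and on their subscripts.

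We use the following deterministic facts from [13], valid for any $c_N>0$ and $R>0$. For $z\in\mathbb C^+$, the system
$$t_N(z)=\operatorname{tr}RT_N(z),\qquad T_N(z)=-\Big(zI+\frac{zc_Nt_N(z)}{1-zc_N^2t_N(z)^2}R\Big)^{-1}\tag{1}$$
has a unique solution with $t_N(z),zt_N(z)\in\mathbb C^+$. The function $T_N$ is the Stieltjes transform of a positive matrix-valued measure on $\mathbb R^+$ of total mass $I$. We denote by $\nu_N$ the normalized trace of this measure, by $\mathcal S_N$ its support, and we put $x_{+,N}=\max\mathcal S_N$.

## 3 The main results.

Let $d_N=\max_k\operatorname{dist}(\hat\lambda_k,\mathcal S_N)$. Let $\mathcal E_N(\epsilon)$ be the event of *exact separation*: every real $\lambda$ with $\operatorname{dist}(\lambda,\mathcal S_N)\ge\epsilon$ differs from all the $\hat\lambda_k$ and satisfies
$$\#\{k:\hat\lambda_k>\lambda\}=ML\,\nu_N((\lambda,\infty)).$$
This event implies $d_N<\epsilon$.

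**Theorem 1** *Assume (A1) and (A2).*

*(i) $\hat\nu_N-\nu_N\to0$ weakly almost surely.*

*(ii) $d_N\to0$ in probability if and only if*
$$M/\log N\to\infty\quad\text{and}\quad MN\,\mathbb P(|\xi|^2>N)\to0.\tag{2}$$

*(iii) $d_N\to0$ almost surely if and only if*
$$M/\log N\to\infty\quad\text{and}\quad \mathbb E\big[|\xi|^2m(|\xi|^2)\big]<\infty.\tag{3}$$

*(iv) Let $\epsilon>0$. Under (2), $\mathbb P(\mathcal E_N(\epsilon))\to1$. Under (3), almost surely, $\mathcal E_N(\epsilon)$ holds for all large $N$.*

For fixed $L$, condition (3) is $\mathbb E|\xi|^4<\infty$. For $M\asymp N^r$ with $0<r\le1$, it is $\mathbb E|\xi|^{2+2r}<\infty$. For $M\asymp\log^rN$ with $r>1$, it is $\mathbb E|\xi|^2\log^r(2+|\xi|)<\infty$.

The almost sure statements refer to samples taken from one array. If $\mathbb E|\xi|^8<\infty$, then (i) and (iv) hold for any coupling of the samples of different sizes (see Section 4.6). The probabilistic statements of [15, Theorem 1] are thus the case of complex Gaussian $\xi$ and fixed $L$.

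The proof rests on two propositions. The first is non asymptotic, and the law of $\xi$ may depend on $N$ in it.

**Proposition 1** *Assume the bounds on $c_N$ and $R$ in (A1), and $|\xi|\le\tau\sqrt N$. Then, for each $\epsilon>0$,*
$$\mathbb P(\mathcal E_N(\epsilon))\ge1-C_\epsilon N\exp\big(-\kappa_\epsilon\min(M,1/\tau)\big).$$

The second shows that no multiple of $\log N$, however large, is a sufficient dimension.

**Proposition 2** *Assume (A1). For each $K'>0$ there is $\epsilon>0$, depending only on $K$ and $K'$, such that $\mathbb P(\hat\lambda_1>x_{+,N}+\epsilon)\to1$ along any subsequence on which $M\le K'\log N$.*

## 4 Proofs.

### 4.1 Linearization and deterministic estimates

For an array $h$, define $W_p(h),W_f(h)$ as $\Sigma_p,\Sigma_f$ with $h_n$ in place of $y_n$. Put $W(h)=\operatorname{diag}(W_f(h),W_p(h))$ and $W=W(x)$. Then
$$\|W(h)\|_F^2\le\frac{2L}N\|h\|_F^2,\qquad \|W(h)\|\le\frac{\|h\|_F}{\sqrt N}\ \text{ if $h$ has one nonzero entry.}\tag{4}$$
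Let $J_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $J=J_2\otimes I_N$ and $\mathbf R=I_{2L}\otimes R$. The matrix
$$X=X(x)=\mathbf R^{1/2}WJW^*\mathbf R^{1/2}$$
has eigenvalues $\pm\hat\lambda_k^{1/2}$. Its entries involve only products of variables taken at different times. Put
$$Z=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},\qquad A(s)=\begin{pmatrix}s\mathbf R^{-1}&0\\0&J\end{pmatrix},\qquad H(s)=A(s)-Z.$$
The Schur complement of $J$ in $H(s)$ is $\mathbf R^{-1/2}(s-X)\mathbf R^{-1/2}$, and
$$H(s)^{-1}=\operatorname{diag}(0,J)+[I,\,WJ]^*\,\mathbf R^{1/2}(s-X)^{-1}\mathbf R^{1/2}\,[I,\,WJ].\tag{5}$$

Let $\tilde\nu$ be the symmetric measure whose image by $u\mapsto u^2$ is $\nu_N$. Let $\tilde{\mathcal S}$ be its support, and $s_+=x_{+,N}^{1/2}$. Define
$$D(s)=-sRT_N(s^2)=\int\frac{d\mu(u)}{s-u},\qquad a=c_N\operatorname{tr}D,\qquad b=\frac a{1-a^2},\qquad\beta=(J_2-a)^{-1}=\frac{J_2+a}{1-a^2}.$$
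Here $\mu$ is a positive matrix-valued measure of mass $R$ and support $\tilde{\mathcal S}$, and $\operatorname{tr}(R^{-1}\mu)=\tilde\nu$. Equation (1) becomes $D=(sR^{-1}-b)^{-1}$. Put
$$G=\operatorname{diag}(I_{2L}\otimes D,\ \beta\otimes I_N),\qquad\Gamma(B)=\mathbb E\,ZBZ,\qquad\mathcal T(B)=\Gamma(G^*BG).$$
If $\beta_0$ is a $2\times2$ matrix with equal diagonal entries, then $\mathbb EW_fW_p^*=0$ gives
$$\Gamma\big(\operatorname{diag}(I_{2L}\otimes D_0,\beta_0\otimes I_N)\big)=\operatorname{diag}\big((\beta_0)_{11}I,\ \tfrac LN(\operatorname{Tr}D_0)\,I\big).\tag{6}$$
Set $\alpha=c_N\operatorname{tr}D^*D$, $\gamma=(\beta^*\beta)_{11}=(1+|a|^2)/|1-a^2|^2$ and $\rho=\alpha\gamma$. By (6),
$$G^{-1}=A-\Gamma(G),\qquad\mathcal T^2(I)=\rho I.\tag{7}$$

**Lemma 1** *We have $s_+\le C$. On the set $\{\operatorname{Im}s\ge0,\ |s|\le1/\epsilon,\ \operatorname{dist}(s,\tilde{\mathcal S})\ge\epsilon\}$, the function $G$ is $C_\epsilon$-Lipschitz, $\|G\|+\|G^{-1}\|\le C_\epsilon$, and $\rho\le1-\kappa_\epsilon$.*

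*Proof.* For $|s|>C$, the map $a\mapsto c_N\operatorname{tr}(sR^{-1}-a/(1-a^2))^{-1}$ is a contraction of the disc $|a|\le1/2$. Its fixed point is holomorphic in $s$, real for real $s$, and equal to $a(s)$ for large $\operatorname{Im}s$. Stieltjes inversion gives $s_+\le C$.

For the other claims we may assume $\operatorname{Im}s>0$, by continuity. We have $\|D\|\le K/\epsilon$. If $|a|\le1/2$, then $\|D^{-1}\|\le C_\epsilon$. Otherwise $\alpha\ge|a|^2/c_N\ge1/(4K)$. In both cases $\alpha\ge\kappa_\epsilon$. Since $\operatorname{Im}b=\gamma\operatorname{Im}a$, taking imaginary parts in $a=c_N\operatorname{tr}(sR^{-1}-b)^{-1}$ gives
$$(1-\rho)\int\frac{d\operatorname{tr}\mu(u)}{|s-u|^2}=\operatorname{tr}(D^*R^{-1}D)\ge\frac\alpha{K^2}.$$
Hence $1-\rho\ge\kappa_\epsilon$ and $\|\beta\|^2\le2\gamma\le2/\alpha$. This bounds $G$, and then $G^{-1}$ by (7). Finally, $D$ is Lipschitz by its integral representation, and $\beta(s)-\beta(s')=(a(s)-a(s'))\beta(s)\beta(s')$. ∎

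**Lemma 2** *For $s\in(s_+,s_++1]$, we have $D\ge\kappa I$, $0<a<1$ and $b\ge\kappa$. For each $\Lambda>0$ there is $\epsilon\in(0,1/3)$, depending only on $K$ and $\Lambda$, such that at $s=s_++3\epsilon$,*
$$\|D\|\sum_{j\ge0}\frac{\rho^j}{2j+4}\ge\Lambda.\tag{8}$$

*Proof.* For $s>s_+$ we have $D\ge R/(2s)$. The function $a$ is positive and continuous on $(s_+,\infty)$, tends to $0$ at infinity, and never equals $1$ by Lemma 1. The first claims follow. For $s\le s_++1$ we also get $\alpha\ge\kappa$, hence $\gamma\le C$ and $1-a^2\ge\kappa$.

Suppose that (8) fails at such an $s$. Then $\|D\|\le4\Lambda$ and $1-\rho\ge\kappa_\Lambda$. The function
$$\Phi(a',s')=a'-c_N\operatorname{tr}\big(s'R^{-1}-a'/(1-a'^2)\big)^{-1}$$
is therefore holomorphic and bounded by $C_\Lambda$ on a polydisc of radius $\kappa_\Lambda$ centred at $(a,s)$. At the centre, $\Phi=0$ and $\partial_{a'}\Phi=1-\rho$. By Cauchy's estimates and Rouché's theorem, $\Phi=0$ has a locally unique holomorphic solution on a disc $|s'-s|<r_\Lambda$, where $r_\Lambda$ depends only on $K,\Lambda$. This solution is real on the real axis and coincides with $a(s')$ on the upper half-disc. By Stieltjes inversion, $s-s_+\ge r_\Lambda$. Any $\epsilon<\min(r_\Lambda,1)/3$ is thus suitable. ∎

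### 4.2 Bounded entries

Assume $|\xi|\le\tau\sqrt N$. Write $Z=\sum_\iota Z_\iota$, where $\iota=(i,n)$ and $Z_\iota$ is the contribution of $x_\iota$. Let $\mathcal H$ be the space of square integrable functions of these variables with values in $\mathbb C^{2ML+2N}$, with $\langle g,f\rangle=\mathbb Eg^*f$. Matrices act on $\mathcal H$ by multiplication.

Let $P_\iota$ be integration with respect to $x_\iota$, and $Q_\iota=1-P_\iota$. These are commuting orthogonal projections. A function has *degree* $j$ if it is an eigenvector of $\sum_\iota Q_\iota$ with eigenvalue $j$. Let $\mathcal H_p$ be the span of the functions of degree at most $p$. The operator
$$\ell=\sum_\iota Z_\iota P_\iota$$
raises the degree by one. Its adjoint lowers the degree by one and annihilates constants.

**Lemma 3** *For $f\in\mathcal H_p$ and any deterministic matrix $B$,*
$$\|(Z-\ell-\ell^*)f\|\le p\tau\|f\|,\qquad\|(\ell^*B\ell-\Gamma(B))f\|\le C\frac pM\|B\|\|f\|.\tag{9}$$

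*Proof.* Both operators preserve $\mathcal H_p$, so it suffices to bound their scalar products against $g\in\mathcal H_p$. We use $\sum_\iota\|Q_\iota f\|^2\le p\|f\|^2$ throughout. Since $P_\iota Z_\iota P_\iota=0$, we have $Z-\ell-\ell^*=\sum_\iota Q_\iota Z_\iota Q_\iota$. By (4), $\|Z_\iota\|\le\tau$, and the first bound follows.

Next, $\ell^*B\ell=\sum_{\iota,\iota'}P_\iota Z_\iota BZ_{\iota'}P_{\iota'}$. The terms $\iota=\iota'$ sum to $\Gamma(B)-\sum_\iota\mathbb E(Z_\iota BZ_\iota)Q_\iota$. The last sum has norm at most $p\|B\|/N$ on $\mathcal H_p$.

For the other terms, write $Z_\iota=\sum_r\zeta_{\iota r}A_{\iota r}$, where the $\zeta_{\iota r}$ are one or two real, centred, orthonormal functions of $x_\iota$. By (4), the deterministic matrices $A_j$, $j=(\iota,r)$, satisfy $\|A_j\|\le N^{-1/2}$ and $\|\sum h_jA_j\|_F^2\le(4L/N)\sum|h_j|^2$ for complex $h_j$. Put $\partial_{\iota r}f=P_\iota(\zeta_{\iota r}f)$. Bessel's inequality gives $\sum_j\|\partial_jf\|^2\le p\|f\|^2$. For $\iota\ne\iota'$, integrating in $x_\iota$ and $x_{\iota'}$ gives
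$$\langle g,P_\iota Z_\iota BZ_{\iota'}P_{\iota'}f\rangle=\sum_{r,r'}\langle\partial_{\iota'r'}g,\ A_{\iota r}BA_{\iota'r'}\,\partial_{\iota r}f\rangle.$$
Including the right-hand sides with $\iota=\iota'$ changes the total by at most $2p\|B\|\|f\|\|g\|/N$. For any vectors $f_j,g_j$, put $F_v=\sum_jf_j(v)A_j$ and $F'_u=\sum_k\overline{g_k(u)}A_k$, where $u,v$ index coordinates. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{j,k}g_k^*A_jBA_kf_j\Big|=\Big|\sum_{u,v}e_u^*F_vBF'_ue_v\Big|\le\frac{4L}N\|B\|\Big(\sum_j\|f_j\|^2\Big)^{1/2}\Big(\sum_k\|g_k\|^2\Big)^{1/2}.\tag{10}$$
Apply this pointwise to $f_j=\partial_jf$ and $g_k=\partial_kg$, and take expectations. Since $1/N\le L/N\le K/M$, the second bound follows. ∎

Taking $B=I$ shows that $\ell$, $\ell^*$ and $Z$ have norm at most $C(1+\sqrt{p/M}+p\tau)$ on $\mathcal H_p$. Apply this to $\mathbb E\operatorname{Tr}Z^{2p}=\sum_u\|Z^pe_u\|^2$. Markov's inequality yields, for all integers $p\ge1$,
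$$\mathbb P\big(\|W\|>C(1+\sqrt{p/M}+p\tau)\big)\le CNe^{-p}.\tag{11}$$
Lemma 3 also shows that, for bounded invertible $G$ and $t\in[0,1]$, we have on $\mathcal H_p$
$$G^{-1}+t^2\Gamma(G)-tZ=(1-t\ell^*G)\,G^{-1}(1-tG\ell)+O\big(p(\tau+1/M)\big).\tag{12}$$

In the next two lemmas $\xi$ is a fixed bounded variable, and the parameters run through any sequence satisfying (A1). The first lemma allows approximate solutions of (7).

**Lemma 4** *Let $z$ stay in a compact subset of $\mathbb C^+$. Let $G$ be deterministic, with $\|G\|+\|G^{-1}\|=O(1)$ and $G^{-1}=A(z)-\Gamma(G)+o(1)$. Suppose that $\mathcal T=\Gamma(G^*\cdot G)$ satisfies $\mathcal T^2(I)\le\theta I$ for a fixed $\theta\in(0,1)$. Then $\|\mathbb EH(z)^{-1}-G\|\to0$. Moreover, uniformly in deterministic unit vectors $e$ and matrices $0\le B\le I$,*
$$\mathbb E\,(H(z)^{-1}e)^*B\,H(z)^{-1}e\ \ge\ \sum_{j\ge0}(Ge)^*\mathcal T^j(B)\,Ge-o(1).\tag{13}$$

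*Proof.* The constants here depend on the bounds in the hypotheses, but not on the integer $k$ below. The map $\mathcal T$ is positive, so $0\le\mathcal T^j(B)\le\mathcal T^j(I)\le C\theta^{j/2}I$. The function $\psi_j=(G\ell)^jGe$ has degree $j$. For fixed $j$, repeated use of (9) gives
$$\langle\psi_j,B\psi_j\rangle=(Ge)^*\mathcal T^j(B)Ge+o(1).$$
Fix $k$, and put $f=\sum_{j\le k}\psi_j$ and $r=Hf-e\in\mathcal H_{k+1}$. We have $(1-G\ell)f=Ge-\psi_{k+1}$ and $\ell^*Ge=0$. Hence (12) gives $\|r\|\le C\theta^{k/4}+o(1)$.

For large $N$, multiplication by $[I,WJ]$ has norm at most $C$ on $\mathcal H_{k+1}$. By (5), for $g\in\mathcal H_{k+1}$,
$$|\langle g,H^{-1}e-f\rangle|=|\langle g,H^{-1}r\rangle|\le(C\theta^{k/4}+o(1))\|g\|.$$
Since $\mathbb Ef=Ge$, taking $g$ constant and letting $N$, then $k$, tend to infinity proves the first claim. For the second, use
$$\langle H^{-1}e,BH^{-1}e\rangle\ge\langle f,Bf\rangle+2\operatorname{Re}\langle Bf,H^{-1}e-f\rangle$$
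and the orthogonality of different degrees. ∎

**Lemma 5** *Let $\varphi$ be a real $C^2$ function with $\varphi',\varphi''$ bounded. Then*
$$\mathbb P\big(|\operatorname{Tr}\varphi(X)-\mathbb E\operatorname{Tr}\varphi(X)|>t\big)\le2e^{-t^2/(CL)},$$
*where $C$ depends on $K$, $\|\xi\|_\infty$, $\|\varphi'\|_\infty$ and $\|\varphi''\|_\infty$.*

*Proof.* Put $\Delta(h)=\mathbf R^{1/2}(W(h)JW^*+WJW(h)^*)\mathbf R^{1/2}$. If $h$ has one nonzero entry, of bounded size, then $X(x+h)=X+\Delta(h)$. The columns of $W$ have bounded norm, so $\|\Delta(h)\|_F^2\le CL/N$. Thus $\operatorname{Tr}\varphi(X)$ changes by $\operatorname{Tr}\varphi'(X)\Delta(h)+O(L/N)$.

By (4), the real-linear form $h\mapsto\operatorname{Tr}\varphi'(X)\Delta(h)$ on all arrays has norm at most $C\|W\|_F\sqrt{L/N}\le C\sqrt L$. At every $x$, the sum over $\iota$ of the squared maximal changes is therefore at most $CL+CMN(L/N)^2\le CL$. A function of independent variables for which this sum is at most $v$ has tails bounded by $2e^{-t^2/(2v)}$ [6, Theorem 6.7]. ∎

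### 4.3 Proof of Proposition 1

Constants may depend on $\epsilon$, which we take so small that $s_++1\le1/\epsilon$. Let $s$ be real, with $|s|\le1/\epsilon$ and $\operatorname{dist}(s,\tilde{\mathcal S})\ge\epsilon$. Then $G=G(s)$ is Hermitian. The matrices
$$H_t=G^{-1}+t^2\Gamma(G)-tZ,\qquad0\le t\le1,$$
join $G^{-1}$ to $H(s)$. Let $p=\lfloor\delta\min(M,1/\tau)\rfloor$ for a small constant $\delta$. We may assume $p\ge2$, since otherwise the claim is trivial for large $C_\epsilon$.

By (7) and (9), $\|(G\ell)^2f\|^2\le(\rho+C\delta)\|f\|^2$ on $\mathcal H_{p+1}$. By duality, the same holds for $(\ell^*G)^2$. Let $Y$ be $tG\ell$ or $t\ell^*G$. For small $\delta$, Lemma 1 and the identity $(1+Y)(1-Y)=1-Y^2$ give $\|(1-Y)f\|\ge\kappa\|f\|$ on $\mathcal H_{p+1}$. Decreasing $\delta$ again, we deduce from (12) that
$$\kappa_1\|f\|\le\|H_tf\|\le C_1\|f\|,\qquad f\in\mathcal H_p.$$
The compression of $I-H_t^2/C_1^2$ to $\mathcal H_p$ thus has norm at most $1-\kappa_1^2/C_1^2$. Put $q=\lfloor p/2\rfloor$. The first $q$ powers of $I-H_t^2/C_1^2$ map constants into $\mathcal H_p$, whence
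$$\mathbb E\operatorname{Tr}(I-H_t^2/C_1^2)^{2q}\le CN(1-\kappa_1^2/C_1^2)^{2q}.$$
If $H_t$ has an eigenvalue in $[-\kappa_1/2,\kappa_1/2]$, this trace is at least $(1-\kappa_1^2/(4C_1^2))^{2q}$. That event therefore has probability at most $CNe^{-\kappa p}$.

By (11), $\|Z\|\le C$ outside an event of probability $CNe^{-p}$, and then $H_t$ is Lipschitz in $(s,t)$. A net of bounded size shows that all the $H_t$ are invertible simultaneously, with probability at least $1-CNe^{-\kappa p}$. On this event, $H(s)$ and $G(s)$ have the same number $n_-(s)$ of negative eigenvalues. The matrix $J$ has $N$ negative eigenvalues. By the Schur complement, $s$ is not an eigenvalue of $X$, and exactly $n_-(s)-N$ eigenvalues of $X$ exceed $s$.

To identify this number, fix the parameters and consider the model $(kM,L,kN,I_k\otimes R)$ with symmetric $\pm1$ entries. It has the same measure $\tilde\nu$, and $n_-(s)-N$ is multiplied by $k$. As $k\to\infty$, the count just proved holds with probability tending to one. By Lemma 4 and (5), the expected eigenvalue distribution of $X$ tends to $\tilde\nu$. Hence
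$$n_-(s)-N=2ML\,\tilde\nu((s,\infty)).$$
In particular no eigenvalue exceeds $s_++1$, so the restriction $|s|\le1/\epsilon$ can be dropped. Since $s_+\le C$, the inequality $\operatorname{dist}(s^2,\mathcal S_N)\ge\epsilon$ implies $\operatorname{dist}(s,\tilde{\mathcal S})\ge\kappa\epsilon$. Replacing $\epsilon$ by $\kappa\epsilon$ completes the proof. ∎

### 4.4 Proof of Theorem 1 (i)

The measures $\tilde\nu$ have uniformly bounded supports. It suffices to prove that, for each $z\in\mathbb C^+$, almost surely,
$$\frac1{2ML}\operatorname{Tr}(z-X)^{-1}-\int\frac{d\tilde\nu(u)}{z-u}\to0.$$
For bounded $\xi$, this follows from (5), Lemmas 4 and 5, and the Borel–Cantelli lemma.

In general, choose a bounded, centred, unit variance function $\xi'$ of $\xi$ with $\mathbb E|\xi-\xi'|^2\le\delta^2$, and let $x'$ be the corresponding array. By the resolvent identity, the two normalized traces differ by at most
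$$C_zN^{-1}\|W(x-x')\|_F\big(\|W(x)\|_F+\|W(x')\|_F\big).$$
For large $N$, the indices involved lie in the rectangles $[1,Km(N)]\times[1,3N]$. These increase with $N$ and have $O(MN)$ points. By (4) and the strong law of large numbers, the upper limit of the difference is at most $C_z\delta$. Let $\delta\to0$. ∎

### 4.5 Proof of Proposition 2

We delete one row of the array and build, for each frequency, a test vector from the other rows. A moderate deviation of the deleted row then pushes the spectrum beyond $s_+$. In Steps 1–4, $\xi$ is bounded.

*Step 1: deletion of a row.* Let $s_*$ be a constant with $s_++1\le s_*$, and put $\Lambda_0=20K^2K's_*$. We take $s=s_++3\epsilon$ from Lemma 2, with $\Lambda$ to be chosen in terms of $K,K'$ only. Put $z=s+i\eta$, where $\eta>0$ is small and fixed.

A unit top eigenvector of $R$ has a coordinate of modulus at most $M^{-1/2}$. After a permutation, it is the $M$-th. In Steps 1–4, primes denote objects built from the first $M-1$ rows, with $R'^{-1}$ the corresponding principal submatrix of $R^{-1}$. The eigenvalues of $R'^{-1}$ and $R^{-1}$ interlace, and the smallest ones differ by $O(M^{-1/2})$. Keeping the original $b$ and $\beta$, define
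$$D'=(zR'^{-1}-b(z))^{-1},\qquad G'=\operatorname{diag}(I_{2L}\otimes D',\ \beta(z)\otimes I_N).$$
At $\eta=0$ we have $D'>0$ and $\|D'\|=\|D\|+o(1)$. By Lemma 1, $G'$ is bounded and Lipschitz in small $\eta\ge0$, uniformly in $N$. Interlacing gives $\operatorname{Tr}D'=\operatorname{Tr}D+O(1)$, and likewise for $D^*D$. By (6),
$$G'^{-1}=A'-\Gamma'(G')+O(1/M),\qquad\mathcal T'^2(I)=\rho'I,$$
where $\rho'=\alpha'\gamma=\rho+O(1/M)$ and $\alpha'=\frac LN\operatorname{Tr}D'^*D'$. Hence Lemma 4 applies to the reduced model.

*Step 2: the test vector.* Let $v$ be a unit top eigenvector of $R'$. Let $\mathbf e_f,\mathbf e_p$ be the canonical basis of $\mathbb C^2$, and $\phi_\omega=L^{-1/2}(e^{il\omega})_{0\le l<L}$. Put
$$e_\omega=\mathbf e_p\otimes\phi_\omega\otimes v,\qquad U=(z\mathbf R'^{-1}-W'JW'^*)^{-1},\qquad u_\omega=Ue_\omega,\qquad w_\omega=JW'^*u_\omega.$$
Then $\|U\|\le K/\eta$ and $(u_\omega,w_\omega)=H'(z)^{-1}(e_\omega,0)$. Let $F_\omega$ be the $N\times N$ Fejér matrix
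$$(F_\omega)_{n,n'}=L^{-1}(1-|n-n'|/L)_+\,e^{-i(n-n')\omega},$$
which satisfies $0\le F_\omega\le I$. Define
$$q_\omega=u_\omega^*(s\mathbf R'^{-1}-W'JW'^*)u_\omega=\operatorname{Re}e_\omega^*u_\omega,\qquad V_\omega=w_\omega^*(\mathbf e_f\mathbf e_f^*\otimes F_\omega)w_\omega.$$
We claim that $\Lambda$, and then $\eta$, can be chosen so that, for large $N$ and all $\omega$,
$$\mathbb E\big[V_\omega-\Lambda_0(q_\omega+2)\big]\ge1.\tag{14}$$

Apply (13) with $e=(e_\omega,0)$ and $B_\omega=\operatorname{diag}(0,\mathbf e_f\mathbf e_f^*\otimes F_\omega)$. The terms of the series are Lipschitz in $\eta$ and decay geometrically, uniformly in $N$, $\omega$ and small $\eta\ge0$. Up to an arbitrarily small error, we may therefore evaluate the series at $\eta=0$.

The series does not depend on $\omega$. Indeed, consider the diagonal unitary matrix which multiplies the upper coordinates $(f,l,i)$ and $(p,l,i)$ by $e^{i(L+l)\omega}$ and $e^{il\omega}$, and the lower coordinates of index $n$ by $e^{-in\omega}$. It commutes with $G'$ and transforms $e_0,B_0$ into $e_\omega,B_\omega$. Conjugating $Z'$ by it replaces $x_n$ by $e^{in\omega}x_n$. This leaves $\Gamma'$ unchanged on block diagonal matrices, for which only the moments $\mathbb Ex_\iota\bar x_{\iota'}$ matter.

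So take $\omega=\eta=0$. Write $B\succeq\tilde B$ if $B-\tilde B=\operatorname{diag}(E_1\otimes I_{M-1},E_2)$, where $E_1,E_2$ have nonnegative entries. All entries of $\beta$ are at least $b>0$, so $\mathcal T'$ preserves this order. Let $S_k^h$ be the $k\times k$ matrix with ones where the row index minus the column index equals $h$, and zeros elsewhere. For $|h|<L$, put
$$B_h^{\rm up}=\operatorname{diag}(I_2\otimes S_L^{-h}\otimes I_{M-1},0),\qquad B_h^{\rm low}=\operatorname{diag}(0,I_2\otimes S_N^h).$$
The Hankel structure gives
$$\Gamma'(B_h^{\rm low})=(1-|h|/N)B_h^{\rm up},\qquad\mathcal T'(B_h^{\rm up})=\alpha'(1-|h|/L)B_h^{\rm low}.$$
Also $G'B_h^{\rm low}G'\succeq\gamma B_h^{\rm low}$ and $G'B_0G'\succeq b^2L^{-1}\sum_h(1-|h|/L)B_h^{\rm low}$. As $L\le N$ for large $N$, induction gives
$$\mathcal T'^{\,2j+1}(B_0)\succeq b^2\rho'^{\,j}\frac1L\sum_{|h|<L}(1-|h|/L)^{2j+2}B_h^{\rm up}.$$
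We have $G'e=\|D'\|e$ and $e^*B_h^{\rm up}e=1-|h|/L$. Moreover,
$$\frac1L\sum_{|h|<L}(1-|h|/L)^{2j+3}\ge\frac1{2j+4}.$$
The even terms of the series are nonnegative. By Lemma 2, the series is thus at least $\kappa\Lambda\|D(s)\|-o(1)$, with $\kappa$ depending only on $K$.

For small $\eta$ and large $N$, Lemma 4 now gives
$$\mathbb EV_\omega\ge\kappa\Lambda\|D(s)\|-1,\qquad \mathbb Eq_\omega\le\|D(s)\|+1.$$
Since $\|D(s)\|\ge\kappa$, a large $\Lambda=\Lambda(K,K')$ yields (14). From now on constants may depend on $K'$ and on the law of $\xi$.

*Step 3: the deleted row.* We have $|q_\omega|\le C$ and $V_\omega\le C\|W'\|^2$. By (11) and $\|W'\|\le C\sqrt N$, we get $\mathbb EV_\omega^2\le C\log^2N$ and $\mathbb P(\|W'\|>\log N)\le1/N$ for large $N$. By (14) and the Cauchy–Schwarz inequality, the event
$$\Omega_\omega=\{V_\omega\ge\Lambda_0(q_\omega+2),\ \|W'\|\le\log N\}$$
has probability at least $\kappa/\log^2N$. Condition on the first $M-1$ rows, and suppose that $\Omega_\omega$ holds.

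Extend $u_\omega$ by zeros. Put $g_\omega=\mathbf e_f\otimes\phi_\omega\otimes e_M$, where $e_M$ is the last basis vector of $\mathbb C^M$, and $\Xi=s\mathbf R^{-1}-WJW^*$. Then $u_\omega^*\Xi u_\omega=q_\omega$. The diagonal blocks of $WJW^*$ vanish, so $g_\omega^*\Xi g_\omega\le Ks$. Finally,
$$g_\omega^*\Xi u_\omega=s\,g_\omega^*\mathbf R^{-1}u_\omega-\zeta,\qquad\zeta=g_\omega^*Ww_\omega=\sum_nh_nx_{M,n}.$$
The first term and the coefficients $h_n$ are fixed by the conditioning. Direct computation gives $\sum|h_n|^2=(L/N)V_\omega$ and $|h_n|\le\|w_\omega\|/\sqrt N$.

Suppose $q_\omega>-1$, and put $t^2=Ks(q_\omega+2)$. One of $\operatorname{Re}\zeta,\operatorname{Im}\zeta$ has conditional variance $\sigma^2\ge V_\omega/(2KM)\ge\kappa/\log N$. By the choice of $\Lambda_0$,
$$t^2/\sigma^2\le M/(10K')\le(\log N)/10.$$
The Berry–Esseen error for this real variable is at most $C\max|h_n|/\sigma\le N^{-1/2+o(1)}$. Each of its two tails beyond $\pm t$ thus has probability at least $N^{-1/20-o(1)}$. On one of them, $|g_\omega^*\Xi u_\omega|\ge t$. Taking $|\vartheta|=t/(Ks)$ with a suitable argument, the vector $\psi=u_\omega+\vartheta g_\omega$ then satisfies
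$$\psi^*\Xi\psi\le q_\omega-t^2/(Ks)=-2.$$
If $q_\omega\le-1$, take $\vartheta=0$. In all, with probability at least $N^{-1/20-o(1)}$, uniformly in $\omega$, there is $|\vartheta|\le C$ with $\psi^*\Xi\psi\le-1$.

*Step 4: averaging over frequencies.* The matrix $Y=\mathbf R^{-1/2}(X-s)_+\mathbf R^{-1/2}$ satisfies $Y\ge0$ and $Y\ge-\Xi$. By Step 3,
$$\mathbb E\big[u_\omega^*Yu_\omega+g_\omega^*Yg_\omega\big]\ge N^{-1/20-o(1)}.$$
The average of $\phi_\omega\phi_\omega^*$ over $\omega\in[0,2\pi]$ is $I_L/L$, and $U$ is bounded and does not depend on $\omega$. Since $L\ge\kappa N/\log N$, we obtain for large $N$
$$\mathbb E\operatorname{Tr}(X-s)_+\ge LN^{-1/20-o(1)}\ge2N^{9/10}.$$
Apply Lemma 5 to a mollification $\varphi$ of $(u-s+\epsilon/2)_+$ with $(u-s)_+\le\varphi(u)\le(u-s+\epsilon)_+$. With probability tending to one,
$$\operatorname{Tr}(X-s_+-2\epsilon)_+\ge N^{9/10}.\tag{15}$$

*Step 5: general $\xi$.* Let $\xi^\circ$ be the conditional expectation of $\xi$ given a finite partition of its range, and let $x^\circ$ be the corresponding array. Choose the partition so that $\sigma_0^2=\mathbb E|\xi^\circ|^2$ satisfies $s_1:=\sigma_0^2(s_++2\epsilon)\ge s_++\epsilon$ for all $N$. This is possible because $s_+\le C$ and $\epsilon$ does not depend on the law.

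Let $\Pi$ be the spectral projection of $X(x^\circ)$ on $(s_1,\infty)$. By (15) for the bounded variable $\xi^\circ/\sigma_0$, with probability tending to one,
$$\operatorname{Tr}\Pi(X(x^\circ)-s_1)\ge\sigma_0^2N^{9/10}.$$
Given the cells of all entries, the variables $x_\iota-x_\iota^\circ$ are independent and centred, with bounded variances. The difference $\operatorname{Tr}\Pi(X(x)-X(x^\circ))$ is the sum of a real-linear form and a Hermitian form in these variables. By (4), the linear form has norm at most $C\sqrt L$. The Hermitian form has zero diagonal and operator norm at most $CL/N$, so its squared Frobenius norm is at most $CMN(L/N)^2\le CL$.

The difference thus has second moment $O(L)$. Hence $\operatorname{Tr}\Pi(X(x)-s_1)>0$ with probability tending to one, and then $\hat\lambda_1>(s_++\epsilon)^2\ge x_{+,N}+\epsilon^2$. ∎

### 4.6 Proof of Theorem 1 (ii)–(iv)

Put $\Psi(t)=\mathbb P(|\xi|^2>t)$ and $g(t)=tm(t)$, so that $2g(t)\le g(2t)\le2Kg(t)$. For any fixed $\theta>0$, the conditions on $\xi$ in (2) and (3) are therefore respectively equivalent to
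$$g(t)\Psi(\theta t)\to0,\qquad\qquad\sum_kg(2^k)\Psi(\theta2^k)<\infty.\tag{16}$$
In particular, (3) implies (2).

*Sufficiency.* Assume (2) and fix $\epsilon>0$. Put $B_N=\delta\sqrt N/\log N$. Write $\xi=\xi^\flat+\xi^\sharp$, where $\xi^\flat$ and $\xi^\sharp$ are the centred versions of $\xi1_{|\xi|\le B_N}$ and $\xi1_{|\xi|>B_N}$. Then $\sigma_N^2=\mathbb E|\xi^\flat|^2\to1$.

Apply Proposition 1 and (11) to $\xi^\flat/\sigma_N$, with $\tau=3\delta/\log N$. For small $\delta$, the failure probabilities are summable. Almost surely for large $N$, the truncated model thus satisfies $\mathcal E_N(\epsilon/2)$ and $\|W(x^\flat)\|\le C$. By Weyl's inequality, it remains to show that $\|W(x^\sharp)\|\to0$, in probability under (2) and almost surely under (3).

The two conditions in (2) together give $\Psi(t)=o(1/(t\log t))$. Hence
$$\mathbb E|\xi|1_{|\xi|>B_N}=o\big(1/(B_N\log B_N)\big)=o(N^{-1/2}).\tag{17}$$
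We bound $\|W(x^\sharp)\|$ by the largest $\ell^1$ norm of a row or column. By (17), centring contributes $o(1)$ to these norms.

We treat together all $N\in[n,2n)$, where $n=2^k$, and write $m=m(n)$. Let $\bar M\asymp m$ and $\bar L\asymp n/m$ be the largest values of $M$ and $L$ in this range. The indices in any row or column of $W$ are distinct and lie in one of the sets
$$\{i\}\times[1,6n]\quad(i\le\bar M),\qquad[1,\bar M]\times(j\bar L,(j+2)\bar L]\quad(0\le j\le6n/\bar L).$$
There are $O(m)$ such sets $I$, each with $O(n)$ points. Since $B_N\ge B_n$ for large $n$, it suffices to bound the maximum of
$$Y_I=\sum_{\iota\in I}n^{-1/2}|x_\iota|1_{|x_\iota|>B_n}.$$
Let $\chi=1/(8+8\log_2K)$. The bound $\Psi\le C/g$ and the doubling condition give $n\Psi(nm^{-2\chi})\le Cm^{-3/4}$, with constants now depending on the law of $\xi$. Fix $\theta>0$. If $Y_I>3\theta$, one of the following events occurs.

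- One term exceeds $\theta$. This has probability at most $Cn\Psi(\theta^2n)$.
- Three terms exceed $m^{-\chi}$. This has probability at most $Cm^{-9/4}$.
- The terms not exceeding $m^{-\chi}$ have sum larger than $\theta$. Their sum has mean $o(1)$ by (17), so Chernoff's bound gives probability at most $e^{-\theta m^\chi/2}$ for large $n$.

Therefore
$$\mathbb P\big(\max_IY_I>3\theta\big)\le C\big(g(n)\Psi(\theta^2n)+m^{-5/4}+me^{-\theta m^\chi/2}\big).$$
Since $m(2^k)\ge k$ for large $k$, the last two terms are summable in $k$. By (16), the first tends to zero under (2) and is summable under (3). This proves (iv) and the sufficiency in (ii) and (iii).

If $\mathbb E|\xi|^8<\infty$, the probability that some entry exceeds $B_N$ is $O(N^{-2}\log^8N)$, which is summable in $N$. A fourth moment bound also replaces the law of large numbers in Section 4.4. This justifies the remark on arbitrary couplings in Section 3.

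*Necessity.* Suppose that $d_N\to0$ in probability. By Proposition 2, $M/\log N\to\infty$. Put
$$\Theta_N=\max\{|x_{i,n}|^2:\ i\le M/2,\ N/2<n\le N\}.$$
Condition on the rows $i\le M/2$, and let $i$ be a row attaining this maximum. For large $N$ we have $L\le N/2$, so $\sum_{n\le N}|x_{i,n+L}|^2\ge\Theta_N$. The variables
$$U_{i'}=\sum_{l=0}^{L-1}\Big|\frac1N\sum_{n=1}^Nx_{i,n+L}\,\bar x_{i',n+l}\Big|^2,\qquad M/2<i'\le M,$$
are conditionally independent. Their sum is part of the squared norm of a row of $W_fW_p^*$, and is thus at most $K^2\hat\lambda_1$.

For any deterministic vector $h$, symmetrization and Khintchine's inequality give $\mathbb E|\sum h_nx_{1,n}|\ge\kappa\|h\|\,\mathbb E|\xi|$. By the Paley–Zygmund inequality, $\mathbb P(|\sum h_nx_{1,n}|\ge\kappa\|h\|)\ge\kappa$, with $\kappa$ depending on the law of $\xi$.

Each term of $U_{i'}$ is therefore at least $\kappa^2\Theta_N/N^2$ with conditional probability at least $\kappa$. With probability at least $\kappa/2$, this holds for a proportion at least $\kappa/2$ of the terms. Chernoff's bound over $i'$ now gives, with a smaller $\kappa$,
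$$\mathbb P(\hat\lambda_1<\kappa\,\Theta_N/N)\le e^{-\kappa M}.$$
This is summable because $M/\log N\to\infty$.

Since $x_{+,N}\le C$, it follows that $\mathbb P(\Theta_N>CN)\to0$ for some $C$. As $\Theta_N$ is the maximum of about $MN/4$ independent variables, $MN\Psi(CN)\to0$. This gives (2), by (16).

If $d_N\to0$ almost surely, only finitely many of the independent events $\{\Theta_{2^k}>C2^k\}$ occur. The second Borel–Cantelli lemma gives $\sum_kg(2^k)\Psi(C2^k)<\infty$, and (3) follows from (16). ∎

## 5 Conclusion

Under (A1) and (A2), the measure $\nu_N$ of [15] describes the squared singular values for every noise distribution with finite variance. Its support asymptotically contains all of them exactly when (2) holds, or (3) for the almost sure statement, and exact separation then holds as well. Increasing the number of lags weakens the required moment, as long as $L=o(N/\log N)$. We have not determined the limit of the largest singular value when $M$ is proportional to $\log N$, nor treated the case where a signal is present.

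## References

[1] J. Alt, L. Erdős, T. Krüger, D. Schröder, "Correlated random matrices: band rigidity and edge universality", Ann. Probab., 48, 2020.

[2] Z.D. Bai, J.W. Silverstein, "Exact separation of eigenvalues of large dimensional sample covariance matrices", Ann. Probab., 27, 1999.

[3] Z.D. Bai, J.W. Silverstein, Y.Q. Yin, "A note on the largest eigenvalue of a large dimensional sample covariance matrix", J. Multivariate Anal., 26, 1988.

[4] A.S. Bandeira, M.T. Boedihardjo, R. van Handel, "Matrix concentration inequalities and free probability", Invent. Math., 234, 2023.

[5] A.S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang, "Matrix concentration and equivalent operators on Fock spaces", arXiv:2610.01982, 2026.

[6] S. Boucheron, G. Lugosi, P. Massart, "Concentration Inequalities", Oxford University Press, 2013.

[7] T. Brailovskaya, R. van Handel, "Universality and sharp matrix concentration inequalities", Geom. Funct. Anal., 34, 2024.

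[8] U. Haagerup, S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group", Ann. of Math., 162, 2005.

[9] J. Heiny, T. Mikosch, "Large sample autocovariance matrices of linear processes with heavy tails", arXiv:2001.05056, 2020.

[10] F. Lehner, "Computing norms of free operators with matrix coefficients", Amer. J. Math., 121, 1999.

[11] Z. Li, G. Pan, J. Yao, "On singular value distribution of large-dimensional autocovariance matrices", J. Multivariate Anal., 137, 2015.

[12] P. Loubaton, "On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices", J. Theoret. Probab., 29, 2016.

[13] P. Loubaton, D. Tieplova, "On the behaviour of large empirical autocovariance matrices between the past and the future", Random Matrices Theory Appl., 10, 2021; arXiv:1911.08933.

[14] A. Sen, B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel", Ann. Probab., 41, 2013.

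[15] D. Tieplova, P. Loubaton, L. Pastur, "On the behaviour of the singular values of empirical autocovariance matrices in the high-dimensional case".

[16] P. Van Overschee, B. De Moor, "Subspace Identification for Linear Systems: Theory, Implementation, Applications", Kluwer Academic Publishers, 1996.

[17] Q. Wang, J. Yao, "Moment approach for singular values distribution of a large auto-covariance matrix", Ann. Inst. H. Poincaré Probab. Statist., 52, 2016.
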